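# Learning SVMs under Pairwise Independent Label Noise: the Optimal Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are flipped independently at a known rate, an unbiased correction of the hinge loss yields a hyperplane within $O(RW/\sqrt n)$ of the noise-free SVM optimum. Here $R$ and $W$ bound the norms of the data and of the hyperplane. We study flips that are only $k$-wise independent given the clean sample, with a joint law that may depend on that sample. Fix $k\ge2$ and a known noise rate in $(0,1/2)$. The minimizer of the corrected loss can then have excess hinge risk $\Omega(1/\log n)$, even when $RW$ is polylogarithmic. A perturbed gradient method achieves $O(RWn^{-1/4})$ at any fixed confidence. Our main result is that, for $k=2,3$ and $5\le RW\le n^{1/4}$, no algorithm that outputs a hyperplane improves this dimension-free rate by more than a factor $n^{o(1)}$, whatever its running time. For fixed $k\ge4$, in the same range, we prove the lower bound $RWn^{-1/2+1/(2k)-o(1)}$. Hence no fixed order of independence restores the usual rate.

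## 1 Introduction

This paper is about recovering, from corrupted labels, the soft-margin Support Vector Machine (CSVM) that the correct labels would have produced. Our starting point is the paper that introduced the noisy SVM, or NSVM, which we cite as [S]. NSVM replaces each slack error by an unbiased estimate, and [S] shows that its solution nearly minimizes the noise-free objective. This correction has since become a standard tool (Natarajan et al., 2013).

The estimate is unbiased as soon as each label is flipped with the right probability. Its variance is $O(1/n)$ as soon as the flips are uncorrelated. The analysis of [S], however, relies on their full independence. That assumption is doubtful when the errors come from a shared annotator or labeling program, and the statistics of a few flips at a time cannot confirm it. Is it needed?

We show that it is, and we determine the cost of replacing it by pairwise independence. For a fixed, known noise rate and fixed $k\ge 2$:

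- (a) NSVM can fail under $k$-wise independent noise on samples exponentially large in a power of $RW$.
- (b) An efficient algorithm, usable with kernels, achieves excess hinge risk $O(RWn^{-1/4})$.
- (c) For $5\le RW\le n^{1/4}$, the exponent $1/4$ is optimal among all algorithms that output a hyperplane when $k=2$ or $3$. The exponent $1/2$ is unattainable for every fixed $k$.

Logistic regression keeps the rate $n^{-1/2}$ under the same noise. Result (c) thus shows that the SVM is statistically harder to recover than logistic regression, a difference that the bounds for independent noise do not display.

Section 2 sets up the model and Section 3 proves (a). Section 4 presents (b) and (c), with the proof of (c) in the appendix. Earlier work is discussed in Section 5.

## 2 Notation

The clean sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$. The $x_i$ lie in a Hilbert space, $\|x_i\|\le R$, and $y_i\in\{\pm1\}$. The learner receives $S^\sigma=\{(x_i,\sigma_iy_i)\}$, where $\sigma\in\{\pm1\}^n$. It knows $R$, $W$ and the noise rate $\eta\in(0,1/2)$. We put $\rho=1-2\eta$.

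**Definition 1 ($k$-wise independent noise).** A $k$-wise independent noise of rate $\eta$ is a conditional law of $\sigma$ given $S$ such that, for every $S$, any $k$ coordinates of $\sigma$ are independent and each equals $-1$ with probability $\eta$.

The case $k=n$ is the uniform classification noise of Angluin & Laird (1988).

Let $\ell(\gamma)=(1-\gamma)_+$ and $\gamma_i=y_i\,w\cdot x_i$. As in the analysis of [S], CSVM and NSVM minimize, over $\|w\|\le W$, the respective objectives
$$G(w)=\frac1n\sum_i\ell(\gamma_i),\qquad \hat G(w)=\frac1n\sum_i\hat\ell(\sigma_i\gamma_i),\qquad\text{where }\ \hat\ell(\gamma)=\frac{(1-\eta)\ell(\gamma)-\eta\ell(-\gamma)}{\rho}.$$
A learner outputs some $w$ with $\|w\|\le W$. Its *excess* is $\mathcal E(w)=G(w)-\min_{\|w'\|\le W}G(w')$.

We use two elementary facts. Checking both values of $\sigma_i$ gives
$$\hat\ell(\sigma_i\gamma)=\ell(\gamma)+\frac{\sigma_i-\rho}{2\rho}\big(\ell(\gamma)-\ell(-\gamma)\big).\tag{1}$$
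If $k\ge2$, then for vectors $a_i$ that are fixed given $S$,
$$\mathbb E_\sigma\Big\|\frac1n\sum_i(\sigma_i-\rho)a_i\Big\|^2\le\frac{\max_i\|a_i\|^2}{n}.\tag{2}$$

## 3 Failure of NSVM under Limited Independence

One might expect (1) and (2) to be enough, and for the logistic loss they are. In that case $\ell(\gamma)-\ell(-\gamma)=-\gamma$ (see Patrini et al., 2016), so $\hat G-G$ is linear in $w$. By (2), its supremum over the ball is $O(RW/(\rho\sqrt n))$ in probability. The hinge loss behaves differently.

**Proposition 1.** Fix $k\ge2$ and $\eta$. For every large $n$ there are bounds with $RW=O(\log^3n)$, a distribution for which $\min_{\|w\|\le W} G(w)=0$, and a $k$-wise independent noise with the following property. With probability $1-o(1)$, every solution of NSVM has excess $\Omega(1/\log n)$.

*Proof.* Let $m=\lceil(k+1)\log_2(2n)\rceil$, and let $q$ be a prime in $[1/\eta,2/\eta]$. Draw $u=(1,u_1,\dots,u_m)$ with uniform bits $u_j\in\{0,1\}$, draw a uniform sign $y$, and set $x=y\,u\otimes u$. Take $R=m+1$ and $W=5q^2(m+1)^2$. With $e_0$ the first basis vector, $e_0\otimes e_0$ has all margins equal to $1$, so $\min G=0$.

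A $j$-dimensional subspace of $\mathbb F_q^{m+1}$ contains at most $2^j$ binary vectors. Therefore, except with probability $n^k2^{k-1-m}=o(1)$, any $k$ of the sampled vectors $u^{(i)}$ are linearly independent over $\mathbb F_q$. On the exceptional event, use independent noise.

Otherwise draw $a$ uniformly from $\{0,\dots,q-1\}^{m+1}$. Flip label $i$ whenever $q$ divides $a\cdot u^{(i)}$. Flip each remaining label independently with probability $(\eta-1/q)/(1-1/q)$. This noise is $k$-wise independent with rate $\eta$.

By Chebyshev's inequality, the first rule flips a fraction at least $1/(2q)$ of the labels, with probability $1-o(1)$. The integers $a\cdot u^{(i)}$ can equal at most $m+1$ different multiples of $q$. For one such multiple $t$, the set $A=\{i:a\cdot u^{(i)}=t\}$ thus has density $\alpha\ge1/(2q(m+1))$, and all its labels are flipped.

Since $\ell(\gamma)-\ell(-\gamma)=\min(\ell(\gamma),2)-(\gamma+1)$, identity (1) gives
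$$\sup_{\|w\|\le W}\Big|\hat G(w)-\frac1n\sum_i\Big[\ell(\gamma_i)+\frac{\sigma_i-\rho}{2\rho}\min(\ell(\gamma_i),2)\Big]\Big|\le\zeta,$$
where, by (2), we may take $\zeta=n^{-1/3}$ with probability $1-o(1)$. Each bracket is at least $-(\eta/\rho)\ell(\gamma_i)$. Hence $\hat G(w)\ge-(\eta/\rho)G(w)-\zeta$ on the ball.

The vector $w^\circ=2(a-te_0)^{\otimes2}-e_0^{\otimes2}$ has norm at most $W$ and margins $2(a\cdot u^{(i)}-t)^2-1$. These equal $-1$ on $A$ and are at least $1$ elsewhere, so $\hat G(w^\circ)\le-2\eta\alpha/\rho+\zeta$. Every minimizer $\hat w$ of $\hat G$ therefore satisfies
$$G(\hat w)\ge2\alpha-2\rho\zeta/\eta=\Omega(1/\log n).\qquad\square$$

The estimate $\hat G(w)$ is accurate at each fixed $w$. It fails at hyperplanes that depend strongly on the noise, and global minimization selects one of those.

## 4 Proposed Approach

### 4.1 PNSVM: a Perturbed Version of NSVM

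We keep the unbiased estimator, but evaluate it along a random path whose law barely depends on $\sigma$.

Given $\delta\in(0,1)$, let $m=\lfloor\delta\rho\sqrt n\rfloor$. If $m=0$, output $0$. Otherwise let $U$ be the span of the $m$ leading eigenvectors of $\Sigma=\frac1n\sum_ix_i\otimes x_i$, or the range of $\Sigma$ if that is smaller. Let $P$ be the orthogonal projection onto $U$. For $w\in U$, define
$$g_i(w,y)=-y\,Px_i\,\mathbf 1[y\,w\cdot x_i<1],\qquad \hat g(w)=\frac1{\rho n}\sum_i\big[(1-\eta)g_i(w,\sigma_iy_i)-\eta g_i(w,-\sigma_iy_i)\big].$$

The algorithm, called PNSVM, starts from $w_1=0$ and iterates
$$w_{t+1}=\Pi\Big(w_t-\frac{W}{R\sqrt{2m}}\big(\hat g(w_t)+Z_t\big)\Big),\qquad t=1,\dots,m.$$
Here $\Pi$ projects onto the ball of radius $W$, and the $Z_t$ are independent $N(0,\frac{R^2}{m}I_U)$ vectors. The output is $\bar w=\frac1m\sum_{t\le m}w_t$.

This takes one eigendecomposition of the Gram matrix and at most $\sqrt n$ passes over the data. In particular, it works with any kernel.

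### 4.2 Analysis of the Solution of PNSVM

**Theorem 1.** For every sample $S$, every pairwise independent noise and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal E(\bar w)\le\frac{6RW}{\delta^{3/2}(\rho^2n)^{1/4}}.$$

*Proof.* If $m=0$, the claim follows from $\mathcal E(0)\le RW$. Assume $m\ge1$.

The $(m+1)$-th eigenvalue of $\Sigma$ is at most $R^2/m$. By Cauchy–Schwarz, $G(Pw)\le G(w)+RW/\sqrt m$ whenever $\|w\|\le W$.

Call *ideal* the run in which $\hat g$ is replaced by $g(w)=\frac1n\sum_ig_i(w,y_i)$, a subgradient of $G$ on $U$. Its step directions are unbiased subgradients with second moment at most $2R^2$. The usual bound for projected stochastic subgradient descent with step $h$ is $W^2/(2hm)+hR^2$. With our step, the expected excess relative to the best point of the ball in $U$ is thus at most $\sqrt2RW/\sqrt m$. By Markov's inequality, the ideal output satisfies
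$$\mathcal E(\bar w)\le\Big(1+\frac{2\sqrt2}\delta\Big)\frac{RW}{\sqrt m}\le\frac{4RW}{\delta\sqrt m}$$
with probability at least $1-\delta/2$.

Let $\mu$ be the law of the $m$ step directions in the ideal run, and $\mu_\sigma$ their law in the actual run given $\sigma$. In both runs, the iterates are the same function of these directions. The chain rule for relative entropy gives
$$\mathrm{KL}(\mu\,\|\,\mu_\sigma)=\frac m{2R^2}\sum_{t\le m}\mathbb E_\mu\|\hat g(w_t)-g(w_t)\|^2.$$
As in (1),
$$\hat g(w)-g(w)=\frac1n\sum_i\frac{\sigma_i-\rho}{2\rho}\big(g_i(w,y_i)-g_i(w,-y_i)\big).$$
The law $\mu$ does not depend on $\sigma$. We may therefore exchange expectations and apply (2), which yields
$$\mathbb E_\sigma\mathrm{KL}(\mu\,\|\,\mu_\sigma)\le \frac{m^2}{2\rho^2n}.$$
By the inequalities of Pinsker and Jensen, the two outputs are within total variation distance $m/(2\rho\sqrt n)\le\delta/2$. The theorem follows from $m\ge\delta\rho\sqrt n/2$. $\square$

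### 4.3 Optimality

The exponent in Theorem 1 might look like an artifact of the perturbation. Our main result shows that every learner pays it. Put
$$a_2=a_3=\frac14,\qquad a_k=\frac12-\frac1{2k}\quad(k\ge4).$$

**Theorem 2.** Fix $k\ge2$ and $\eta\in(0,1/2)$. There are constants $C$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $5\le RW\le n^{1/4}$. For every randomized learner there exist a finite-dimensional distribution $\mathcal D$ and a $k$-wise independent noise of rate $\eta$ such that, with probability at least $2/5$, the output $w$ satisfies
$$\mathcal E(w)\ge RW\,n^{-a_k}\,e^{-C\sqrt{\ln n}}.$$
The same bound holds for the excess expected hinge risk under $\mathcal D$. The learner may know the marginal distribution of the instances.

**Corollary 1.** Fix $k\in\{2,3\}$ and $\eta$, and let $5\le RW\le n^{1/4}$. The smallest excess that can be guaranteed with probability $2/3$, for all distributions and all $k$-wise independent noises, is $RWn^{-1/4+o(1)}$.

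For fixed $RW\ge5$, accuracy $\varepsilon$ thus costs $\varepsilon^{-4+o(1)}$ examples, compared with $O(\varepsilon^{-2})$ under independent noise.

The proof of Theorem 2 is in the appendix. Informally, it has three steps.

1. We hide an angle at each node of a hypergraph with about $\sqrt{\log n}$ layers. The labels reveal the angles of the first layer, and certain sums of three angles between consecutive layers. A near-optimal SVM must decode the layers in turn, and its tolerance shrinks only by a factor $4$ per layer.
2. We move every angle by a random sign times a shift that grows by a large factor $K$ per layer. The first shift is undetectable, while the last one changes the solution.
3. We build a noise under which the sums look exactly the same before and after the move. It requires the signal in the labels to be weakened by a factor of order $K^2$, but this factor is paid once rather than at every layer. The noise is $k$-wise independent because the hypergraph has no short cycles.

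## 5 Related Work

The corrected hinge loss is due to [S]; see also Stempfel & Ralaivola (2009). Natarajan et al. (2013) treat general losses and give an efficient gradient method with rate $n^{-1/2}$. Van Rooyen & Williamson (2015) consider general corruptions. These guarantees assume independent corruptions, and Theorem 2 shows that no fixed order of independence can replace that assumption.

Long & Servedio (2010) show that convex potential boosters fail under independent noise. Their result, like Proposition 1, concerns particular algorithms, whereas Theorem 2 covers every learner that outputs a hyperplane.

Dependence has been studied in other forms. Steinwart, Hush & Scovel (2009) prove the consistency of SVMs for dependent processes, including mixing ones. Golowich, Moitra & Rohatgi (2024) study the computational hardness of parities with dependent noise. We know of no earlier minimax rate for SVMs under Definition 1.

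The ingredients of Theorem 1 are borrowed. Estimating clean averages from noisy labels goes back to Kearns (1998), and optimizing through such averages is developed by Feldman, Guzmán & Vempala (2017). Perturbing answers to control adaptivity comes from Dwork et al. (2015) and Russo & Zou (2016). Making a run statistically close to an ideal one is the principle behind replicability (Impagliazzo et al., 2022), which Kalavasis et al. (2024) combine with dimension reduction for large-margin halfspaces. Theorem 2 assumes no such stability of the learner.

In the lower bound, the layered structure recalls the chain functions of Nemirovski (1994). The hypergraphs adapt the classical greedy construction of graphs of high girth and the construction of Ruzsa & Szemerédi (1978). Proposition 1 uses standard linear hashing. The main new device is the amplifying noise of Lemmas 2 and 5.

## 6 Conclusion and Outlook

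Pairwise independence suffices to recover the noise-free SVM, provided that the corrected objective is not minimized blindly. In the range of Corollary 1 it squares the required sample size, and three-wise independence does no better.

For $k\ge4$ our bounds do not match: the optimal exponent lies between $1/4$ and $1/2-1/(2k)$. It would be interesting to know whether it tends to $1/2$ with $k$. We have not optimized the dependence on $\eta$ or $\delta$. Finally, Theorem 2 concerns the hinge objective on non-separable data, and it makes no claim about classification error.

## 7 Appendix: Proof of Theorem 2

Rescale so that $R=\sqrt5$, and hence $\sqrt5\le W\le n^{1/4}$. Let $\mathbb T=\mathbb R/\mathbb Z$, with its usual distance, and set
$$r=\lceil\sqrt{2\log_2n}\rceil,\qquad K=2^r,\qquad Q=2^{r+5},\qquad \tau_j=\frac{K^{j-r}}{4\sqrt2}\quad(0\le j\le r).$$
Then $\tau_0\le n^{-2}$ and $1/3<2\tau_r<1/2$.

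### 7.1 A layered hypergraph

A *design* consists of disjoint layers $V_0,\dots,V_r$ of $d$ nodes each, and sets of triples $E_1,\dots,E_r$. A triple $(a,a',b)\in E_j$ has two distinct inputs $a,a'\in V_{j-1}$ and an output $b\in V_j$. Every node outside $V_0$ is the output of exactly $H$ triples. Every node is an input of at most $4H$ triples.

A *cycle* of length $l\ge2$ is a cyclic sequence of $l$ distinct triples and $l$ distinct nodes in which each node belongs to its two neighboring triples.

**Lemma 1.** Let $H\ge2$. There is a design with $d=5(11H)^{k-1}$ and no cycle of length at most $k$. There is also a design with $H\le d\le He^{O(\sqrt{\ln H})}$ and no cycle of length at most $3$.

*Proof.* For the first claim, add triples one at a time. Given an output $b$, choose inputs $a,a'$ that have been used fewer than $4H$ times, so that $a,a',b$ are at pairwise distance at least $k$ in the current hypergraph. This creates no cycle of length at most $k$. At most $d/2$ nodes of the layer have been used $4H$ times. A ball of radius $k-1$ has at most $(11H)^{k-1}=d/5$ nodes. A choice is therefore always available.

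For the second claim we use Behrend's theorem (1946): there is a set $B$ of $H$ integers in $[0,N)$, with $N\le He^{O(\sqrt{\ln H})}$, that contains no nontrivial three-term progression. Make each layer a copy of $\mathbb Z_d$, with $d=18N$. Let $E_j$ consist of all triples $(b-h,b+h,b)$, where $h\in B+N$ for even $j$ and $h\in B+2N$ for odd $j$. The congruences below are equalities, by the size of $d$.

Two triples sharing two nodes lie in the same $E_j$ and have the same $h$ and $b$, so they coincide. A cycle of length $3$ has one of three forms.

- All its triples lie in $E_j$ and meet at inputs. Then $\pm2h\pm2h'\pm2h''=0$, which the ranges exclude.
- All lie in $E_j$ and two share their output. Then $\pm h\pm h'=2h''$, so $h+h'=2h''$. This forces $h=h'$, and those two triples coincide.
- Two lie in $E_j$, and their outputs are the inputs of a triple of $E_{j+1}$. Again $h+h'=2h''$, which is impossible because the ranges for $j$ and $j+1$ are disjoint intervals. $\square$

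If $k\le3$, use the second design with $H=\lceil(2^rn)^{1/2}\rceil$. Otherwise use the first with $H=\lceil(2^rn)^{1/k}\rceil$. In both cases,
$$dH\ge2^rn,\qquad \sqrt n\le d\le n^{2a_k}e^{O(\sqrt{\ln n})}.\tag{3}$$

### 7.2 A symmetrization operator

**Lemma 2.** Let $1\le j\le r$, and for $\omega\in\{\pm1\}^3$ put $\Delta_j(\omega)=\tau_{j-1}(\omega_1+\omega_2)-\tau_j\omega_3$. There is a linear map $T_j$ from smooth real functions on $\mathbb T$ to real functions on $\mathbb T\times\{\pm1\}^3$ with the following properties.

1. $T_j1=1$, and $T_jf(\Phi,-\omega)=T_jf(\Phi,\omega)$.
2. For uniform $\omega$, every $\Theta\in\mathbb T$ and every $l\in\{1,2,3\}$,
$$\mathbb E\big[T_jf(\Theta-\Delta_j(\omega),\omega)\mid\omega_l\big]=f(\Theta).$$
3. $|T_jf(\Phi,\omega)-f(\Theta)|\le C_1K^2\|f^{(8)}\|_\infty$ for all $\Phi,\Theta,\omega$, where $C_1$ is an absolute constant.

*Proof.* Fix an integer $\nu\ne0$, and write
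$$\beta(\omega)=2\pi\nu\Delta_j(\omega)=\alpha_1\omega_1+\alpha_2\omega_2+\alpha_3\omega_3.$$

We first bound $\sin2\alpha_l$ away from zero. For every integer $J$ we have $|\nu^2-2J^2|\ge1$, which implies $|\nu-\sqrt2J|\ge1/(3|\nu|)$. For $0\le i\le r$, write $4\tau_i=1/(\sqrt2L)$ with $L$ an integer. The distance from $4\nu\tau_i$ to $\mathbb Z$ is then at least $4\tau_i/(3|\nu|)$. Hence
$$|\sin(4\pi\nu\tau_i)|\ge\tau_i/|\nu|.\tag{4}$$

Let $\omega^0,\dots,\omega^3$ be $(+,+,+)$, $(+,-,-)$, $(-,+,-)$, $(-,-,+)$, and let $\beta_i=\beta(\omega^i)$. Define an even function of $\omega$ by
$$M_\nu(\pm\omega^i)=\frac{4\prod_{i'\ne i}\sin\beta_{i'}}{\sin2\alpha_1\,\sin2\alpha_2\,\sin2\alpha_3}.$$
Since $\beta_0+\beta_1=2\alpha_1=-(\beta_2+\beta_3)$,
$$\begin{aligned}\sum_i\cos\beta_i\prod_{i'\ne i}\sin\beta_{i'}&=\sin2\alpha_1\,(\sin\beta_2\sin\beta_3-\sin\beta_0\sin\beta_1)\\&=\sin2\alpha_1\,\sin2\alpha_2\,\sin2\alpha_3.\end{aligned}$$
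Thus $\mathbb E[M_\nu\cos\beta]=1$. The function $M_\nu\cos\beta$ is even, so its conditional mean given any one $\omega_l$ is also $1$. The function $M_\nu\sin\beta$ is a constant multiple of $\omega_1\omega_2\omega_3$, so its conditional mean is $0$. Therefore
$$\mathbb E\big[M_\nu(\omega)e^{-2\pi \mathrm i\nu\Delta_j(\omega)}\mid\omega_l\big]=1.\tag{5}$$

We have $M_{-\nu}=M_\nu$. Moreover, (4) and the bound $|\beta_i|\le4\pi K|\nu|\tau_{j-1}$ give $|M_\nu|\le4(4\pi)^3K^2\nu^6$. Put $M_0=1$ and, with $\hat f(\nu)$ the Fourier coefficients of $f$,
$$T_jf(\Phi,\omega)=\sum_{\nu\in\mathbb Z}\hat f(\nu)M_\nu(\omega)e^{2\pi \mathrm i\nu\Phi}.$$
The estimate $|\hat f(\nu)|\le\|f^{(8)}\|_\infty/\nu^8$ for $\nu\ne0$ gives absolute convergence. It also gives property 3, by comparing both terms with $\hat f(0)$. Property 1 is immediate, and property 2 follows from (5). $\square$

### 7.3 The distributions

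Let $V=\bigcup_jV_j$, and let $\Gamma\subset\mathbb T$ be the grid of multiples of $1/Q$. The instance space has an orthonormal basis consisting of $e_0$ and the $e_{a,v}$, for $a\in V$ and $v\in\Gamma$.

Fix a smooth $F:\mathbb T\to[0,1]$ that equals $1$ within distance $3/(2Q)$ of $0$, vanishes beyond distance $2/Q$, and satisfies $\|F^{(l)}\|_\infty=O(Q^l)$ for $l\le8$. With a small absolute constant $c_0$ to be chosen in Section 7.4, set
$$p=\frac{c_0\,\eta^r}{K^2(rQ)^8},\qquad\kappa=\frac{W}{2\sqrt{(r+1)dQ}}\le1.$$

The unknown parameter is $\theta\in\mathbb T^V$. For a triple $t=(a,a',b)$, put $\Theta_t(\theta)=\theta_a+\theta_{a'}-\theta_b$. We consider the following constraints on a vector $u=(u_{a,v})$. Each has a direction $\xi$ and a weight $g\in[0,1]$, and $v,v',v''$ range over $\Gamma$.

| Group | Indices | $\xi$ | Constraint | Weight $g$ |
|---|---|---|---|---|
| source | $a\in V_0$; $v$ | $e_{a,v}$ | $u\cdot\xi\ge1$ | $F(\theta_a-v)$ |
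| link $j$, $1\le j\le r$ | $t=(a,a',b)\in E_j$; $v,v',v''$ | $e_{a,v}+e_{a',v'}-e_{b,v''}$ | $u\cdot\xi\le1$ | $F(\Theta_t(\theta)-v-v'+v'')$ |
| sink | $b\in V_r$; $v,v'$ | $e_{b,v}+e_{b,v'}$ | $u\cdot\xi\le1$ | $\mathbf 1[\mathrm{dist}(v,v')\ge1/4]$ |

To draw from $\mathcal D_\theta$, choose uniformly among these $r+2$ groups and one additional *anchor* group. In the anchor group, the instance is $e_0$ and the label is $+1$ with probability $2/3$. In any other group, choose the indices uniformly and put $\bar x=(1-\kappa)e_0+\xi$. Then:

- With probability $1/3$, the instance is $\bar x$. Its label is $+1$ with probability $pg$.
- With probability $2/3$, the instance is $\bar x/2$. Its label is $-1$ with probability $pg/2$ in the source group, and $pg$ in the other groups.

All instances have norm at most $\sqrt5$, and their marginal does not depend on $\theta$.

Write $L_\theta$ for the expected hinge risk under $\mathcal D_\theta$. Define the *penalty* of a constraint as $\pi(w)=(1-w\cdot\bar x)_+$ in the source group and $\pi(w)=(w\cdot\bar x-1)_+$ in the others.

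**Lemma 3.** The risk $L_\theta$ has a global minimizer $w^\theta$ with $\|w^\theta\|\le W$. For every $w$, writing $w_0=w\cdot e_0$,
$$3(r+3)\big(L_\theta(w)-L_\theta(w^\theta)\big)\ \ge\ |w_0-1|+p\sum_{\text{groups}}\mathbb E[g\,\pi(w)].\tag{6}$$
The sum is over the $r+2$ groups of the table, and each expectation is over uniform indices.

*Proof.* Three times the risk of the anchor group is at least $2+|w_0-1|$, with equality at $w_0=1$.

Fix a constraint. Let $z=w\cdot\bar x$, and let $q$ be the probability of the label $-1$ at $\bar x/2$. Three times the conditional risk is
$$pg\,\ell(z)+(1-pg)\ell(-z)+2(1-q)\ell(z/2)+2q\,\ell(-z/2).$$
This is at least $pg\,\ell(z)+3-pg+(2q-pg)z$, with equality for $-1\le z\le2$. For both values of $q$, the lower bound equals $pg\,\pi(w)$ plus a constant. It therefore suffices to find a vector in the ball with $w_0=1$, all $z\in[-1,2]$, and all $g\pi=0$.

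For $a\in V_j$, set
$$u_{a,v}=\mathbf 1\big[\mathrm{dist}(v,\theta_a)\le(2^{j+2}-2)/Q\big],\qquad w^\theta=e_0+\kappa u.$$
Then $\|w^\theta\|^2\le1+W^2/4\le W^2$, and $z=1+\kappa(u\cdot\xi-1)\in[-1,2]$. It remains to check that $u$ satisfies every constraint of positive weight.

For a source, this follows from the support of $F$. For a link, only the case $u_{a,v}=u_{a',v'}=1$ matters. There $g>0$ implies
$$\mathrm{dist}(v'',\theta_b)\le\frac{2(2^{j+1}-2)+2}Q=\frac{2^{j+2}-2}Q,$$
so $u_{b,v''}=1$. For a sink, the support of $u_{b,\cdot}$ has diameter less than $1/4$. $\square$

**Lemma 4.** Suppose that $\mathrm{dist}(\theta_b,\theta'_b)=2\tau_r$ for all $b\in V_r$. Then every $w$ has excess expected risk at least
$$X=\frac{p\kappa}{6(r+3)Q^3\,4^{r+1}}$$
under at least one of $\mathcal D_\theta$ and $\mathcal D_{\theta'}$.

*Proof.* Suppose both excesses are smaller than $X$, and put $u_{a,v}=w\cdot e_{a,v}/\kappa$. Since
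$$w\cdot\bar x-1=\kappa(u\cdot\xi-1)+(1-\kappa)(w_0-1),$$
the vector $u$ violates each constraint by at most $(\pi(w)+|w_0-1|)/\kappa$.

In any one group, select for each node or triple a constraint of weight $1$. Given the node or triple, the selected constraint has probability at least $Q^{-3}$. By (6), the selected constraints have average violation less than $\lambda=4^{-(r+1)}$.

Let $v(a)$ be a grid point nearest to $\theta_a$, and let $A_j$ be the average of $(1-u_{a,v(a)})_+$ over $V_j$. The source and link constraints indexed by these nearest points have weight $1$. Hence $A_0<\lambda$. For a triple $(a,a',b)$,
$$1-u_{b,v(b)}=(u\cdot\xi-1)+(1-u_{a,v(a)})+(1-u_{a',v(a')}).$$
Taking positive parts and averaging over $E_j$ gives $A_j<\lambda+4A_{j-1}$, by the degree bounds of the design. Thus $A_r<(1-\lambda)/3$. The same holds for the quantities $v'(a)$ and $A'_r$ defined from $\theta'$.

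For $b\in V_r$ we have $\mathrm{dist}(v(b),v'(b))\ge2\tau_r-1/Q\ge1/4$. The sink constraints indexed by $(b,v(b),v'(b))$ therefore have weight $1$. Their average violation is at least $1-A_r-A'_r>1/3>\lambda$, a contradiction. $\square$

### 7.4 The noise

Fix $\theta$ and a sample from $\mathcal D_\theta$. The *block* $B_t$ of a triple $t$ is the set of examples generated from its link constraints. It can be read off the instances.

Call the sample *regular* if every block has at most $r$ examples. There are $N_0=rdH$ triples, each of probability at most $1/N_0$. By (3), the sample is irregular with probability at most
$$N_0(n/N_0)^{r+1}\le n2^{-r^2}\le1/n.$$
On irregular samples, use independent noise. Now consider a regular sample.

For $z\in\{\pm1\}^{B_t}$, let $P_t(z)$ be the probability that independent noise turns the actual clean labels of the block into $z$. Then $P_t(z)\ge\eta^r$.

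Let $f_{t,z}(\Theta)$ be the average of $P_t(z)$ over the clean labels, given the instances, when $\Theta_t(\theta)=\Theta$. This function is a product of at most $r$ factors with values in $[0,1]$. Each factor has the form $c+c'pF(\Theta-c'')$ with $|c'|\le1$. Leibniz's rule gives $\|f_{t,z}^{(8)}\|_\infty=O(p(rQ)^8)$. We choose $c_0$ small enough that
$$C_1K^2\|f_{t,z}^{(8)}\|_\infty\le\eta^r.$$

The noise first draws $\omega\in\{\pm1\}^V$ uniformly. Write $\omega_t=(\omega_a,\omega_{a'},\omega_b)$. Independently for each triple $t\in E_j$, it assigns the noisy labels $z$ to $B_t$ with probability
$$P_t(z)+T_jf_{t,z}\big(\Theta_t(\theta)-\Delta_j(\omega_t),\omega_t\big)-f_{t,z}\big(\Theta_t(\theta)\big).\tag{7}$$
Labels outside the blocks are flipped independently with probability $\eta$.

**Lemma 5.** This defines a $k$-wise independent noise of rate $\eta$.

*Proof.* The numbers (7) are nonnegative by property 3 of Lemma 2. They sum to one because $\sum_zf_{t,z}=1$ and $T_j1=1$.

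Take any nonempty family of at most $k$ triples. It contains no cycle, so one of its triples, say $t$, shares at most one node with the union of the others. Average over $\omega$ at two unshared nodes of $t$. By property 2 of Lemma 2, this turns (7) into $P_t(z)$, and it does not affect the other blocks of the family.

By induction, the joint law of these blocks is $\prod_tP_t$, which is their law under independent noise. Any $k$ examples meet at most $k$ blocks. $\square$

### 7.5 End of the proof

Draw $\phi\in\mathbb T^V$ and $\omega\in\{\pm1\}^V$ independently and uniformly. For $s=\pm1$ and $a\in V_j$, put
$$\theta^s_a=\phi_a+s\,\tau_j\,\omega_a.$$
In *experiment* $s$, the sample comes from $\mathcal D_{\theta^s}$ and the noise uses the sign vector $s\omega$. The pair $(\theta^s,s\omega)$ is uniform on $\mathbb T^V\times\{\pm1\}^V$. So each experiment amounts to drawing $\theta$ uniformly and applying the noise of Lemma 5.

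Condition on $\phi$, $\omega$ and a regular sequence of instances. The law of the instances is the same in both experiments. When (7) is averaged over the clean labels, its first and last terms cancel. The observed blocks are then independent, with laws
$$T_jf_{t,z}\big(\Theta_t(\theta^s)-\Delta_j(s\omega_t),\,s\omega_t\big)=T_jf_{t,z}\big(\Theta_t(\phi),\omega_t\big),$$
by property 1 of Lemma 2. These laws do not depend on $s$, and neither do those of the anchor and sink labels.

Each source label changes its law by at most $2\tau_0\|F'\|_\infty$ in total variation. The observations in the two experiments are therefore within total variation distance $O(nQ\tau_0)=o(1)$.

By Lemma 4, no output has excess expected risk below $X$ for both $\theta^+$ and $\theta^-$. For uniform $\theta$, the learner's excess expected risk is consequently at least $X$ with probability at least $1/2-o(1)$. The same then holds for some fixed $\theta$. By (3) and the definitions of $p$ and $\kappa$,
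$$X\ge\frac{RW\,\eta^r\,2^{-O(r)}}{\sqrt d}\ge RW\,n^{-a_k}\,e^{-O(\sqrt{\ln n})}.$$

It remains to pass to the sample objective. The Rademacher bound for Lipschitz losses of linear functions (Bartlett & Mendelson, 2002), applied to the i.i.d. clean sample, gives
$$\mathbb E\sup_{\|w\|\le W}|G(w)-L_\theta(w)|=O(RW/\sqrt n).$$
This is $o(X)$, because $a_k<1/2$. Since $\|w^\theta\|\le W$, we obtain
$$\mathcal E(w)\ge G(w)-G(w^\theta)\ge X/2$$
with probability at least $1/2-o(1)$, which exceeds $2/5$ for large $n$. $\square$
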